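# Short Proofs of the Sample Complexity Bounds for Vector Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ararat and Tekin showed that the worst-case sample complexity of $(\epsilon,\delta)$-PAC Pareto set identification scales with the square of the ordering complexity of the cone. We give short, self-contained proofs of both halves of this theorem. The upper bound comes from dominating the estimation error by a short vector of the cone. The lower bound comes from one separating hyperplane. The proofs apply to every ordering cone, polyhedral or not. They give explicit constants and remove the logarithmic dependence on the number of objectives.

## 1 INTRODUCTION

Let $K$ designs have unknown mean vectors $\mu_1,\dots,\mu_K\in\mathbb R^D$, compared through an ordering cone $C$. From noisy evaluations, a learner must solve the problem

$$\text{maximize }\mu_i\text{ over }i\in[K]:=\{1,\dots,K\}\text{ in the order induced by }C,$$

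with accuracy $\epsilon$ and confidence $1-\delta$.

Ararat and Tekin (2023) attach constants $\beta_1,\beta_2$ to $C$ and call $\beta=\max\{\beta_1,\beta_2\}$ its ordering complexity. Their main result has two halves:

- In the worst case, $\Omega(K\beta_2^2\epsilon^{-2}\log(1/\delta))$ evaluations are necessary (their Theorem 5.3).
- Naïve elimination succeeds with $O(K\beta^2\epsilon^{-2}\log(KD/\delta))$ evaluations (their Theorem 6.1).

We ask: *how much of the geometry of $C$ is needed to prove this?* Section 1.1 reviews the existing arguments, and Section 1.2 describes ours.

### 1.1 Motivation

For scalar rewards, both halves are simple. Uniform sampling succeeds once every mean is estimated within $\epsilon/2$ (Even-Dar et al., 2006). For the lower bound, one arm leads, the others are tied, and any one of them may be raised above the leader (Mannor and Tsitsiklis, 2004). Auer et al. (2016) study the componentwise order.

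The proofs of Ararat and Tekin for polyhedral cones are considerably longer. Their upper bound passes through distance formulas for two gaps, empirical versions of these gaps, two pairs of sufficient conditions, and a distortion ratio for each pair of designs. It also uses an inequality of Jin et al. (2019) that rests on Lieb's concavity theorem. Their worst-case lower bound has two cases, which reuse facet computations from the four-case proof of a gap-dependent bound.

Later work develops adaptive algorithms (Karagözlü et al., 2024), Gaussian process models (Korkmaz et al., 2024), and exact identification (Shukla and Basu, 2024; Das et al., 2025). We know of no later proof of the two theorems above.

### 1.2 Contributions

Our first contribution is to extract one elementary fact from each of $\beta_1$ and $\beta_2$ (Lemmas 2.1 and 2.2). With these two facts, the scalar arguments carry over.

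Our second contribution is a proof of the worst-case lower bound with one alternative instance per design and no facet computations (Theorem 4.1).

Our third contribution is a proof of the upper bound in which both success requirements follow from a single order inequality (Theorem 5.1).

The gap-dependent bound is no longer needed for the main result, but we include a short proof of it as well (Theorem 4.3). All proofs appear in Appendix A, including those of the two standard probabilistic tools. No result of Ararat and Tekin is assumed.

## 2 THE ORDERING CONE

We write $\|\cdot\|$ for the Euclidean norm and $d(x,A)$ for the distance from $x$ to a set $A$. Throughout, $C\subseteq\mathbb R^D$ is a closed convex cone with nonempty interior and $C\cap(-C)=\{0\}$.

Write $x\preceq y$ if $y-x\in C$, and $x\prec y$ if $y-x\in\operatorname{int}C$. Since $C+\operatorname{int}C\subseteq\operatorname{int}C$, a chain of inequalities with one strict step is strict. By scaling an interior point of $C$, we fix a vector $z$ such that

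$$v\prec z\quad\text{whenever }\|v\|\le1.\tag{1}$$

Define $U_\epsilon:=\{u\in C:\|u\|\le\epsilon\}$ and

$$m(x):=\min\{\|u\|:u\in C,\ u\not\prec x\}=d\big(x,(\operatorname{int}C)^c\cap(x-C)\big).$$

The minimum is over a closed set that contains $0$ or $x$. It therefore exists, and $m(x)\le\|x\|$. By definition,

$$m(x)>\epsilon\iff u\prec x\text{ for all }u\in U_\epsilon.\tag{2}$$

The constants of Ararat and Tekin are

$$\beta_1:=\sup_{x\notin C}\frac{d(x,C\cap(x+C))}{d(x,C)},\qquad \beta_2:=\sup_{x\in\operatorname{int}C}\frac{m(x)}{d(x,(\operatorname{int}C)^c)}.$$

Both are at least $1$.

**Lemma 2.1.** *We have $\beta_2\le\beta_1<\infty$, so $\beta=\beta_1$. For every $v\in\mathbb R^D$ there is $u\in C$ with $v\preceq u$ and $\|u\|\le\beta_1\|v\|$.*

**Lemma 2.2.** *There are $x_0\in\operatorname{int}C$ and a unit vector $w$, with $w^{\mathsf T}c\ge0$ for all $c\in C$, such that $m(x_0)>1$ and $w^{\mathsf T}x_0\le2/\beta_2$.*

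**Remark 2.3.** The existence of majorants of controlled norm is a classical property of ordered Banach spaces, called conormality; see Messerschmidt (2015). Korkmaz et al. (2024) use one fixed majorant of the whole unit ball, much as in (1). Letting $u$ depend on $v$ matters here. For the positive orthant, a fixed majorant has norm at least $\sqrt D$, whereas the positive part of $v$ has norm at most $\|v\|$.

## 3 PARETO SET IDENTIFICATION

The Pareto set $P^*$ consists of the designs whose means are $\preceq$-maximal among $\mu_1,\dots,\mu_K$. The gap of design $i$ is $\Delta_i^*:=\max_{j\in P^*}m(\mu_j-\mu_i)$. It is zero for $i\in P^*$.

Evaluating design $i$ reveals $\mu_i+Y$. The noise vectors $Y$ are independent, centered, and *norm-subgaussian* with parameter $\sigma>0$:

$$\mathbb P(\|Y\|\ge s)\le2e^{-s^2/(2\sigma^2)}\qquad(s\ge0).$$

An algorithm may be adaptive and randomized. It evaluates design $i$ a total of $N_i$ times, stops almost surely after $T=\sum_iN_i$ evaluations, and returns $P\subseteq[K]$.

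**Definition 3.1** (Success condition). The set $P$ is *successful* if

1. for every $i\in P^*$ there are $j\in P$ and $u\in U_\epsilon$ with $\mu_i\preceq\mu_j+u$;
2. $\Delta_i^*\le\epsilon$ for every $i\in P\setminus P^*$.

An algorithm is *$(\epsilon,\delta)$-PAC* on an instance if its output is successful with probability at least $1-\delta$.

This is Definition 4.6 of Ararat and Tekin. They state the first requirement as an inclusion of sets, which is equivalent because $C+C=C$.

**Remark 3.2.** The definition has two immediate consequences.

(a) If $m(\mu_j-\mu_i)>\epsilon$ for some $j\in P^*$, then no successful set contains $i$.

(b) If $\mu_i\not\preceq\mu_j+u$ for all $j\ne i$ and $u\in U_\epsilon$, then every successful set contains $i$. Indeed, $u=0$ shows that $i\in P^*$, and only $j=i$ can meet the first requirement.

## 4 LOWER BOUNDS

**Theorem 4.1** (Worst-case lower bound). *Let $K\ge2$ and $0<\delta<1/4$.*

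*(i) For all $\epsilon,\sigma>0$, there is an instance with noise parameter $\sigma$ on which*

$$\mathbb E[T]\ge\frac{(K-1)\sigma^2\beta_2^2}{16\epsilon^2}\log\frac1{4\delta}$$

*for every algorithm that is $(\epsilon,\delta)$-PAC on all instances with this parameter.*

*(ii) There is $\epsilon_0(C)>0$ such that, for $\epsilon\le\epsilon_0(C)$, there is an instance with rewards in $[0,1]^D$ on which*

$$\mathbb E[T]\ge\frac{(K-1)\beta_2^2}{128\epsilon^2}\log\frac1{4\delta}$$

*for every algorithm that is $(\epsilon,\delta)$-PAC on all instances with rewards in $[0,1]^D$.*

In the hard instance, one design leads all the others by $\epsilon x_0$, so the others must be rejected. Moving any one of them a distance $4\epsilon/\beta_2$ along $w$ forces its acceptance.

**Remark 4.2.** (a) The original statement, for $K\ge4$, mentions both norm-subgaussian noise with arbitrary $\epsilon$ and algorithms for rewards in $[0,1]^D$. Parts (i) and (ii) cover the two settings. The restriction on $\epsilon$ in the second cannot be dropped: since $m(x)\le\|x\|$, the output $[K]$ is always successful when $\epsilon\ge\sqrt D$.

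(b) The original construction uses noise $\pm u^*/4$ with $m(u^*)=\beta_2$, so its noise has norm at least $\beta_2/4$. Here the noise level does not depend on $C$, and the factor $\beta_2^2$ is due to the order alone.

For the gap-dependent bound, let $M(i,j):=\min\{\|u\|:u\in C,\ \mu_i\preceq\mu_j+u\}$ and

$$\tilde\Delta_i:=\begin{cases}\max\{\epsilon,\ \min_{j\in P^*\setminus\{i\}}M(i,j)\},&i\in P^*,\\ \max\{\epsilon,\ \Delta_i^*\},&i\notin P^*,\end{cases}$$

where $\min\emptyset=\infty$.

**Theorem 4.3** (Gap-dependent lower bound). *There are $\epsilon_1(C),c_1(C)>0$ with the following property. Let $\epsilon\le\epsilon_1(C)$ and $\delta<1/4$. Let the rewards have independent Bernoulli coordinates, with means $\mu_i\in[\frac14,\frac34]^D$. Then every algorithm as in Theorem 4.1(ii) satisfies*

$$\mathbb E[T]\ge c_1(C)\sum_{i\in[K]}\tilde\Delta_i^{-2}\log\frac1{4\delta}.$$

**Remark 4.4.** Theorem 5.1 of Ararat and Tekin states this for $\epsilon\le1/8$, but the threshold has to depend on $C$. Let $C$ be generated by orthonormal vectors $w_1,\dots,w_D$ with sum $(\sqrt D,0,\dots,0)$. For $x\in\operatorname{int}C$, we have $m(x)\le\min_nw_n^{\mathsf T}x\le x_1/\sqrt D$. Hence, for rewards in $[0,1]^D$, the output $[K]$ is always successful when $\epsilon\ge D^{-1/2}$.

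## 5 NAÏVE ELIMINATION AND ITS SAMPLE COMPLEXITY

Naïve elimination averages $L$ evaluations of each design $i$ to obtain $\hat\mu_i$. It returns the set $P$ of designs whose empirical means are $\preceq$-maximal.

**Theorem 5.1.** *Let $\epsilon>0$ and $\delta\in(0,1)$. Naïve elimination is $(\epsilon,\delta)$-PAC whenever*

$$L\ge\frac{80\beta^2\sigma^2}{\epsilon^2}\log\frac{2K}{\delta}.$$

For $K\ge2$, the budget in Theorem 6.1 of Ararat and Tekin is

$$\Big\lceil\frac{4c^2\beta^2\sigma^2}{\epsilon^2}\log\frac{2DK(K-1)}{\delta}\Big\rceil$$

with an unspecified absolute constant $c$. Their theorem therefore follows with $c=\sqrt{20}$.

## 6 CONCLUSIONS

The worst-case analysis needs two facts about the cone: every vector has a short majorant, and some linear functional nearly realizes $\beta_2$. Neither requires a description by facets. As in the original theorem, the upper bound involves $\beta_1$ and $\log(K/\delta)$, while the lower bound involves $\beta_2$ and $\log(1/\delta)$.

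## A SUPPLEMENTAL PROOFS

### A.1 Proof of Lemma 2.1

For $x\in\mathbb R^D$ and $y\in C$, the point $x+\|y-x\|z$ dominates both $x$ and $y$ by (1). It thus lies in $C\cap(x+C)$. Minimizing over $y$ gives $\beta_1\le\|z\|<\infty$.

Now let $v\in\mathbb R^D$. If $-v\in C$, take $u=0$. Otherwise, let $-v+u$ be the point of $C\cap(-v+C)$ nearest to $-v$. Then $u\in C$, $v\preceq u$, and $\|u\|\le\beta_1d(-v,C)\le\beta_1\|v\|$.

Finally, let $x\in\operatorname{int}C$ and $y\notin\operatorname{int}C$, and choose such a $u$ for $v=x-y$. Then $x-u\preceq y$, so $x-u\notin\operatorname{int}C$ and $m(x)\le\beta_1\|x-y\|$. Minimizing over $y$ gives $\beta_2\le\beta_1$. ∎

### A.2 Proof of Lemma 2.2

Choose $x_0\in\operatorname{int}C$ at which the ratio defining $\beta_2$ exceeds $\beta_2/2$. The numerator and denominator are positively homogeneous, so we may scale $x_0$ to make the denominator $2/\beta_2$. Then $m(x_0)>1$.

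Let $y$ be a point of $(\operatorname{int}C)^c$ nearest to $x_0$. Separating $y$ from the open convex cone $\operatorname{int}C$ gives a unit vector $w$ with $w^{\mathsf T}y\le0\le w^{\mathsf T}c$ for all $c\in C$. Hence $w^{\mathsf T}x_0\le w^{\mathsf T}(x_0-y)\le2/\beta_2$. ∎

### A.3 Proof of Theorem 4.1

We use the following form of Lemma 1 of Kaufmann et al. (2016). The rewards of each design are i.i.d. in all our lower-bound instances.

**Lemma A.1.** *Let two instances differ only in the reward law of design $i$. Suppose that the two laws $\nu,\nu'$ are mutually absolutely continuous, with $\mathrm{KL}(\nu,\nu')\le\kappa$. If an event determined by the output has probability $p\ge1/2$ in the first instance and $q\le\delta$ in the second, then, in the first instance,*

$$\mathbb E[N_i]\ge\frac1{2\kappa}\log\frac1{4\delta}.$$

*Proof.* Assume $\mathbb E[N_i]<\infty$. The log-likelihood ratio of a run has one term for each evaluation of $i$. By Wald's identity, the divergence between the two laws of the run is $\mathbb E[N_i]\,\mathrm{KL}(\nu,\nu')$. The data processing inequality then gives

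$$\kappa\,\mathbb E[N_i]\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge p\log\frac1q-\log2\ge\frac12\log\frac1{4\delta}.\qquad∎$$

The construction follows the scalar pattern of Mannor and Tsitsiklis (2004), viewed through the functional $w$. Linear scalarizations also appear in the lower bounds for exact identification of Shukla and Basu (2024).

*The means.* Take $x_0,w$ from Lemma 2.2, and put $x=\epsilon x_0$ and $r=2\epsilon/\beta_2$. Then $m(x)>\epsilon$. Since $w\ne0$ is nonnegative on $C$, it is positive on $\operatorname{int}C$. So (2) gives

$$w^{\mathsf T}u<w^{\mathsf T}x\le r\qquad(u\in U_\epsilon).\tag{3}$$

With $a=(\frac12,\dots,\frac12)$, set

$$\mu_1=a+x,\qquad\mu_2=\dots=\mu_K=a.$$

Fix $i\ge2$. By Remark 3.2(a), the event $\{i\notin P\}$ has probability at least $1-\delta$.

Now replace $\mu_i$ by $\mu_i'=a+2rw$. For $j\ne i$ and $u\in U_\epsilon$, (3) yields

$$w^{\mathsf T}(\mu_j+u)<w^{\mathsf T}a+2r=w^{\mathsf T}\mu_i',$$

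so $\mu_i'\not\preceq\mu_j+u$. By Remark 3.2(b), the event $\{i\notin P\}$ now has probability at most $\delta$. Applying Lemma A.1 and summing over $i\ge2$, we obtain

$$\mathbb E[T]\ge\frac{K-1}{2\kappa}\log\frac1{4\delta},\tag{4}$$

where $\kappa$ bounds the divergence between the reward laws with means $a$ and $a+2rw$.

*The noise.* For (i), let every noise vector have the law of $\sigma Zw$, with $Z$ standard normal. This is norm-subgaussian with parameter $\sigma$, and we may take $\kappa=2r^2/\sigma^2=8\epsilon^2/(\sigma^2\beta_2^2)$.

For (ii), let $\epsilon_0(C)=\min\{1/12,\,1/(2\|x_0\|)\}$, so that $r\le1/6$ and $\mu_1\in[0,1]^D$. Let design $1$ be noiseless, and let the other rewards be $a\pm w/2\in[0,1]^D$. The plus sign has probability $\frac12$ for mean $a$, and $\frac12+2r$ for mean $a+2rw$. The divergence is $-\frac12\log(1-16r^2)\le16r^2$, so we may take $\kappa=64\epsilon^2/\beta_2^2$.

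Substituting these values into (4) proves both parts. ∎

### A.4 Proof of Theorem 4.3

As in the original proof, we move one design along a fixed interior direction. The four cases there reduce to one move up and one move down.

Let $\epsilon_1(C)=1/(8\|z\|)$, and fix $i$ with $\Delta:=\tilde\Delta_i<\infty$. By (1) and (2), $sz\preceq x$ implies $m(x)>s$ for $s>0$.

There is $j\in P^*\setminus\{i\}$ with $\mu_i\preceq\mu_j+\Delta z$. If $i\notin P^*$, take a Pareto optimal design above $i$; otherwise, take a minimizer of $M(i,j)$. Define

$$\mu_i^\pm:=\begin{cases}\mu_i\pm2\Delta z,&\Delta\|z\|\le1/16,\\ \mu_j\pm\epsilon z,&\text{otherwise.}\end{cases}$$

In both cases $\mu_i^-\preceq\mu_j-\epsilon z$. With mean $\mu_i^-$, design $i$ must therefore be rejected, by Remark 3.2(a).

Suppose that $\mu_i^+\preceq\mu_k+u$ for some $k\ne i$ and $u\in U_\epsilon$, and choose $l\in P^*$ with $\mu_k\preceq\mu_l$. In the first case, $\Delta z\preceq\mu_l-\mu_i$, contradicting $\Delta_i^*\le\Delta$. In the second, $\mu_j\prec\mu_k$, contradicting $j\in P^*$. With mean $\mu_i^+$, design $i$ must therefore be accepted, by Remark 3.2(b).

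The coordinates of $\mu_i^\pm$ lie in $[\frac18,\frac78]$ and differ from those of $\mu_i$ by at most $16\Delta\|z\|$. The divergence between Bernoulli laws with means $p,q$ is at most $(p-q)^2/(q(1-q))$. Hence $\kappa=2560D\|z\|^2\Delta^2$ works for both alternatives.

One of the events $\{i\in P\}$ and $\{i\notin P\}$ has probability at least $1/2$ in the original instance. Apply Lemma A.1 with $\mu_i^-$ or $\mu_i^+$, respectively, and sum over $i$. ∎

### A.5 Proof of Theorem 5.1

The concentration step is the hyperbolic cosine method of Pinelis and Sakhanenko (1986); see also Pinelis (1994).

**Lemma A.2.** *Let $Y_1,\dots,Y_L$ be independent, centered, and norm-subgaussian with parameter $\sigma$, and let $S$ be their sum. Then $\mathbb P(\|S\|\ge L\eta)\le2e^{-L\eta^2/(20\sigma^2)}$ for every $\eta>0$.*

*Proof.* Rescale so that $\sigma=1$. Let $x,y$ have norms $a,b$, and write $x^{\mathsf T}y=tab$ with $|t|\le1$. The function $t\mapsto\cosh\sqrt{a^2+b^2+2tab}$ is convex on $[-1,1]$, because the power series of $\cosh\sqrt{\cdot}$ has nonnegative coefficients. Bounding it by its chord gives

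$$\cosh\|x+y\|\le\cosh a\cosh b+t\sinh a\sinh b\le(e^b-b)\cosh a+\frac{\sinh a}{a}\,x^{\mathsf T}y.$$

The second step uses $t\sinh a\,(\sinh b-b)\le\cosh a\,(\sinh b-b)$. The last term is read as $0$ when $a=0$.

That term is linear in $y$, so it has mean zero when $y$ is centered and independent of $x$. By induction, for $\lambda>0$,

$$\mathbb E\cosh(\lambda\|S\|)\le\prod_{n=1}^L\mathbb E\big[e^{\lambda\|Y_n\|}-\lambda\|Y_n\|\big].$$

Since $e^{\lambda s}-1\le\lambda se^{\lambda s}\le\lambda se^{\lambda^2+s^2/4}$, integrating the tail bound shows that each factor is at most

$$1+2\lambda\int_0^\infty(e^{\lambda s}-1)e^{-s^2/2}\,ds\le1+4\lambda^2e^{\lambda^2}\le e^{5\lambda^2}.$$

Markov's inequality gives $\mathbb P(\|S\|\ge L\eta)\le2e^{5L\lambda^2-L\lambda\eta}$. Take $\lambda=\eta/10$. ∎

We now prove the theorem. By Lemma A.2 and a union bound, with probability at least $1-\delta$, we have $\|\hat\mu_i-\mu_i\|\le\epsilon/(2\beta)$ for all $i$. On this event, apply Lemma 2.1 to $v=(\hat\mu_j-\mu_j)-(\hat\mu_i-\mu_i)$. For each ordered pair $(i,j)$, it gives $u_{ij}\in U_\epsilon$ with

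$$\hat\mu_j-\hat\mu_i\preceq\mu_j+u_{ij}-\mu_i.\tag{5}$$

*First requirement.* Every element of a finite partially ordered set lies below a maximal one. So for each $i$ there is $j\in P$ with $\hat\mu_i\preceq\hat\mu_j$. By (5), $\mu_i\preceq\mu_j+u_{ij}$.

*Second requirement.* Suppose that $\Delta_j^*>\epsilon$, so that $m(\mu_i-\mu_j)>\epsilon$ for some $i$. By (2), $u_{ij}\prec\mu_i-\mu_j$. Then (5) gives $\hat\mu_j\prec\hat\mu_i$, and hence $j\notin P$. ∎
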